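# Nearly Optimal Distance from Calibration with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a sequential forecaster can approach calibration when each round has $k$ possible outcomes. For $k=2$, the minimax distance from calibration after $T$ rounds is $\Theta(\sqrt T)$. For larger fixed $k$, the published upper bounds deteriorate with $k$, while the published lower bounds come from the binary case.

We show that the minimax distance lies between $T^{1-2/(k-1)-o(1)}$ and $\widetilde O(T^{1-2/(k+1)})$ for every $k\ge3$. Reaching average distance $\varepsilon$ therefore takes $\varepsilon^{-k/2}$ rounds, up to an additive $1/2+o(1)$ in the exponent. The lower bound holds for randomized forecasters, uses an oblivious adversary, and applies already to smooth calibration error. Our construction also gives a lower bound of $T^{1-2/(k+3)-o(1)}$ on Expected Calibration Error (ECE). In particular, the $T^{2/3}$ barrier, recently broken for two outcomes, cannot be broken by a polynomial factor for three.

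## 1 Introduction

Most forecasts concern more than two possibilities. A weather service divides its probability among sun, rain and snow, and a classifier divides it among many labels. Such forecasts are *calibrated* if, over the rounds on which a probability vector $v$ is announced, the outcomes have empirical distribution $v$. Foster and Vohra [FV98] showed that a randomized forecaster can be asymptotically calibrated on every sequence of outcomes. Its rate of convergence has been studied ever since.

To speak of a rate, one must first decide how to measure miscalibration. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] argued that the right benchmark is the amount by which the predictions must be moved to become perfectly calibrated. Qiao and Zheng [QZ24] brought this benchmark to sequential binary prediction. We use its $k$-outcome version. Let $\Delta_k$ be the probability simplex, and identify the outcomes with its vertices $e_1,\dots,e_k$.

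**Definition 1.1 (Distance from calibration).** Given outcomes $y_1,\dots,y_T$, a sequence $g_1,\dots,g_T\in\Delta_k$ is *perfectly calibrated* if $\sum_{t:g_t=v}(y_t-v)=0$ for every $v$. The distance from calibration of forecasts $p_1,\dots,p_T$ is
$$\mathsf{dCE}=\min_{g\text{ perfectly calibrated}}\ \sum_{t=1}^T\|p_t-g_t\|_1 .$$

This leads to a basic question: *how small can a forecaster make its distance from calibration?* For two outcomes the answer is $\Theta(\sqrt T)$ [QZ24, ACRS25, JG26]. For $k$ outcomes, the classical algorithms reach average distance $\varepsilon$ after roughly $\varepsilon^{-(k+1)}$ rounds [MS10]. We know of no published lower bound that excludes $C_k\varepsilon^{-2}$ rounds.

Lower bounds are difficult because a forecaster can repair its record. If past outcomes have left a bias at the forecast $v$, it can announce $v$ again when it expects the opposite bias. Under $\mathsf{dCE}$ it need only announce something near $v$. On fair coin flips, such repairs reduce the distance to $\mathrm{polylog}(T)$ [QZ24]. An adversary must create errors in many places and protect all of them from repair.

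### 1.1 Summary of Our Contributions

- **A lower bound for distance from calibration (Sections 5–7).** Average distance $\varepsilon$ requires $\varepsilon^{-(k-1)/2+o(1)}$ rounds. This is our main result.
- **A nearly matching forecaster (Section 4).** A randomized forecaster reaches average distance $\varepsilon$ in $\widetilde O(\varepsilon^{-(k+1)/2})$ rounds. So the optimal exponent is within $1/2$ of $k/2$.
- **A stronger lower bound for ECE (Section 7).** Average ECE $\varepsilon$ requires $\varepsilon^{-(k+3)/2+o(1)}$ rounds. Hence ECE is polynomially harder to minimize than the distance for every $k\ge3$. It is also polynomially harder with three outcomes than with two.

Throughout, $k$ is fixed and constants may depend on it. We leave open the remaining gap of $1$ in the exponent for the distance. We do not prove a matching upper bound for ECE.

**Organization of this paper.** Section 2 states the results and explains the ideas, and Section 3 discusses earlier work. Section 4 proves the upper bound. Section 5 introduces *tours* and turns them into adversaries. Section 6 constructs tours, and Section 7 deduces both lower bounds.

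## 2 Overview of Our Results

In round $t$ the forecaster chooses $p_t\in\Delta_k$ and the adversary simultaneously chooses $y_t\in\{e_1,\dots,e_k\}$. Both may randomize and both see all earlier rounds. An adversary is *oblivious* if it ignores the forecasts.

Let $\mathcal W$ be the family of maps $w:\Delta_k\to[-1,1]^k$ with $\|w(p)-w(p')\|_\infty\le\|p-p'\|_1$. Smooth calibration error and ECE are
$$\mathsf{smCE}=\sup_{w\in\mathcal W}\sum_t\langle w(p_t),y_t-p_t\rangle,\qquad \mathsf{ECE}=\sum_v\Big\|\sum_{t:p_t=v}(y_t-v)\Big\|_1 .$$
Equivalently, $\mathsf{ECE}$ is the same supremum without the Lipschitz condition. As in the binary case,
$$\tfrac13\,\mathsf{smCE}\le\mathsf{dCE}\le\mathsf{ECE}. \tag{1}$$
For the first inequality, replacing $p_t$ by $g_t$ changes the $t$-th summand by at most $3\|p_t-g_t\|_1$, and the sum vanishes when $g$ is calibrated. For the second, replace each forecast by the mean outcome of the rounds on which it was used.

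For each measure $\mu$, let $\mu_k^*(T)$ denote the minimax value of $\mathbb E[\mu]$.

### 2.1 Minimax Rates

**Theorem 2.1.** For every $k\ge3$,
$$T^{\,1-\frac2{k-1}-o(1)}\ \le\ \tfrac13\,\mathsf{smCE}^*_k(T)\ \le\ \mathsf{dCE}^*_k(T)\ \le\ \begin{cases}O(\sqrt T\log T),&k=3,\\[2pt] O\big(T^{\,1-\frac2{k+1}}\big),&k\ge4.\end{cases}$$

**Theorem 2.2.** For every $k\ge3$, we have $\mathsf{ECE}^*_k(T)\ge T^{\,1-\frac2{k+3}-o(1)}$.

Both lower bounds hold against oblivious adversaries.

Theorem 2.1 also constrains every measure that is robustly sound in the sense of [BGHN23]. Suppose a normalized measure is at least a constant times $(\mathsf{dCE}/T)^s$, where $s\ge1$. By Jensen's inequality, its minimax value is at least $T^{-2s/(k-1)-o(1)}$.

### 2.2 Ideas Behind the Proofs

**The forecaster.** It learns a Lipschitz test online and responds to the current test with a fixed point, which it rounds without bias to a grid of mesh $1/M$. Against a Lipschitz test, this rounding costs only $O(1/M^2)$ per round. A grid of mesh $\sqrt\varepsilon$ is therefore fine enough, which explains the exponent $k/2$.

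**Tests that are martingales.** The adversary moves the mean $q$ of the outcome through a sequence of small cells. It maintains a vector field $f$ that points toward $q$, so that $\langle f(p),q-p\rangle\ge\varepsilon$ for forecasts $p$ outside the current cell. Inside the cell, it correlates $f$ with the noise in the outcomes. If $f(p)$ is a martingale for every $p$, then the *final* field collects all these gains in expectation, whatever repairs the forecaster attempts.

**Turning a martingale.** When $q$ moves, $f(p)$ must turn. A martingale can turn one way with high probability only if it occasionally jumps far the other way. On that rare event, our adversary abandons a neighborhood of its current position. We arrange the cells so that, seen from $p$, all cells that then remain lie in one narrow cone. The large jump is aimed into this cone, so it does no harm.

**Keeping the test Lipschitz.** This arrangement has cells of width $r$ in most directions but only about $r^2$ in two. Nesting it repeatedly produces very thin cells and a very steep test, which suffices only for ECE. For the distance, we reserve two more coordinates and alternate which pair is made thin. The nested cells then stay nearly round, and the test stays Lipschitz.

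For ECE, the resulting adversary visits about $\varepsilon^{-(k-1)/2}$ cells for $\varepsilon^{-2}$ rounds each. For the distance, it visits about $\varepsilon^{-(k-3)/2}$ cells for $\varepsilon^{-1}$ rounds each.

## 3 Related Work

| Measure | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\mathsf{dCE}$, $k=2$ | $\sqrt T$ [JG26] | $\sqrt T$ [QZ24] | |
| $\mathsf{ECE}$, $k=2$ | $T^{0.54389}$ [DDF+25] | $T^{0.663}$ [DF26] | |
| $\mathsf{dCE}$, $k\ge3$ | $\sqrt T$ | $T^{k/(k+1)}$, via ECE | between $T^{\frac{k-3}{k-1}}$ and $T^{\frac{k-1}{k+1}}$ |
| $\mathsf{ECE}$, $k\ge3$ | $T^{0.54389}$ | $T^{k/(k+1)}$ [MS10] | at least $T^{\frac{k+1}{k+3}}$ |

*Table 1: Published bounds known to us for fixed $k$, and our bounds, omitting factors $T^{o(1)}$.*

**Distance from calibration.** Smooth calibration originates with Kakade and Foster [KF08]. Its duality with the lower distance to calibration was proved in [BGHN23] and extended to many classes in [GHR24]. Our upper bound follows the binary argument of [QZ24] in two respects. It learns Lipschitz tests online, and it passes to the true distance using the small number of distinct forecasts. Fixed points with randomized rounding appear in [KF08, FH21]. The second-order cost of rounding was exploited in [FKO+25] for swap regret and squared calibration error.

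**Binary lower bounds.** Qiao and Valiant [QV21] introduced the idea of moving the outcome mean so that old errors cannot be repaired. They also finished the game with constant outcomes to preserve the error. Dagan et al. [DDF+25] improved their bound with an oblivious adversary, and broke the $T^{2/3}$ barrier for the upper bound. We build on these ideas, but our geometric construction needs at least two dimensions.

**Many outcomes.** Peng [Pen25], Fishelson et al. [FGMS25] and Fishelson and Mohri [FM26] give forecasters whose horizon is polynomial in $k$ at fixed accuracy. The lower bounds in [Pen25, FGMS25] let $k$ grow with $1/\varepsilon$, so they do not determine the rate for fixed $k$. Strong lower bounds are also known for multicalibration [CLNR26, HMRZ26]. There the tests may inspect contexts, whereas ours see only the forecast.

## 4 A Forecaster with Small Distance from Calibration

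This section proves the upper bound in Theorem 2.1. From now on, $d=k-1$. Let $P_j=\Delta_k\cap2^{-j}\mathbb Z^k$. The forecaster uses the grid $P=P_J$ of mesh $1/M$, where $M=2^J$. Note that $|P_j|=O(2^{jd})$. We need three lemmas.

**Lemma 4.1.** For every $w\in\mathcal W$ there is a random $V\in P$ such that $\mathbb E\langle w(V),y-V\rangle\le2k^2/M^2$ for all $y\in\Delta_k$.

**Lemma 4.2.** Suppose all forecasts lie in $P$, and let $\Gamma=\sum_{j=0}^J2^{j(d/2-1)}$. One can choose $w_t\in\mathcal W$, using only the rounds before $t$, so that
$$\mathsf{smCE}\le\sum_t\langle w_t(p_t),y_t-p_t\rangle+O(\Gamma\sqrt T).$$

**Lemma 4.3.** If all forecasts lie in $P$, then $\mathsf{dCE}\le4\,\mathsf{smCE}+6k|P|$.

*Proof of Theorem 2.1 (upper bound).* In round $t$, take $w_t$ from Lemma 4.2 and draw $p_t$ by applying Lemma 4.1 to $w_t$. Given the past, $p_t$ and $y_t$ are independent. Hence
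$$\mathbb E[\mathsf{dCE}]=O\big(T/M^2+\Gamma\sqrt T+M^d\big).$$
We have $\Gamma=O(M^{d/2-1})$ for $d\ge3$, and $\Gamma=J+1$ for $d=2$. Choose $M=\Theta(T^{1/(d+2)})$. ∎

*Proof of Lemma 4.1.* For $x\in\Delta_k$, let $X_i=x_1+\dots+x_i$, with $X_0=0$. Draw $U$ uniformly from $[0,1)$ and set
$$V_i=\frac{\lfloor MX_i+U\rfloor-\lfloor MX_{i-1}+U\rfloor}{M}.$$
Then $V\in P$, $\mathbb EV=x$ and $\|V-x\|_1\le k/M$. The law of $V$ is continuous in $x$, and hence so is $\bar w(x)=\mathbb E\,w(V)$.

By Brouwer's theorem, some $x$ equals the Euclidean projection of $x+\bar w(x)$ onto $\Delta_k$. This $x$ satisfies $\langle\bar w(x),y-x\rangle\le0$ for all $y\in\Delta_k$. Therefore
$$\mathbb E\langle w(V),y-V\rangle=\langle\bar w(x),y-x\rangle+\mathbb E\langle w(V)-\bar w(x),x-V\rangle\le\frac{2k}M\cdot\frac kM. \qquad ∎$$

*Proof of Lemma 4.2.* We express the usual chaining argument as a choice of norm. For $j\ge1$ and $v\in P_j$, fix $\pi_j(v)\in P_{j-1}$ within $\ell_1$ distance $2k\cdot2^{-j}$ of $v$. Put $D_jw(v)=w(v)-w(\pi_j(v))$ and $D_0w=w$. On maps $P\to\mathbb R^k$, define the Hilbert norm
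$$\|w\|^2=\sum_{j=0}^J2^{-j(d/2-1)}\sum_{v\in P_j}\|D_jw(v)\|_2^2 .$$
For $w\in\mathcal W$ the inner sum is $O(2^{j(d-2)})$, so $\|w\|=O(\sqrt\Gamma)$.

Each value $w(v)$ is a telescoping sum with one difference from every level. By Cauchy–Schwarz, $|\langle w(v),y-v\rangle|\le\sqrt{2\Gamma}\,\|w\|$. The restrictions of $\mathcal W$ to $P$ thus form a compact convex set of diameter $O(\sqrt\Gamma)$, and the linear payoffs have norm $O(\sqrt\Gamma)$. Projected online gradient ascent has regret of order $\sqrt T$ times the product of these two quantities [Zin03]. ∎

*Proof of Lemma 4.3.* Let $n_i(v)$ count the rounds with forecast $v$ and outcome $e_i$. Put $n(v)=\sum_in_i(v)$ and $n_i'(v)=\lfloor n(v)v_i\rfloor$. Adjoin to $(P,\ell_1)$ a point $*$ at distance $1$ from every other point. For each $i$, add mass at $*$ to whichever of $n_i,n_i'$ has the smaller total, so that the totals agree.

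Let $W_i$ be the optimal cost of transporting $n_i$ to $n_i'$. By Kantorovich–Rubinstein duality, $W_i=\sum_vw_i(v)(n_i(v)-n_i'(v))$ for a $1$-Lipschitz $w_i$ with $w_i(*)=0$. These functions are bounded by $1$ and extend to a member of $\mathcal W$. Hence
$$W:=\sum_iW_i\le\mathsf{smCE}+k|P|.$$

The masses are integers, so there are integral optimal plans. They assign each round a destination in $P\cup\{*\}$. Group the rounds by destination, and let $g_t$ be the mean outcome of the group containing $t$. Then $g$ is perfectly calibrated.

Moving each forecast to its destination, and charging $2$ for each round sent to $*$, costs at most $2W$. Let $c(v)\in\mathbb Z^k$ be the vector of outcome counts in the group with destination $v$. The difference $n'(v)-c(v)$ is the mass sent from $*$ to $v$, so $\sum_v\|c(v)-n(v)v\|_1\le W+k|P|$. Moving this group from $v$ to its mean costs
$$\big\|c(v)-\|c(v)\|_1\,v\big\|_1\le2\|c(v)-n(v)v\|_1 .$$
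In total, $\mathsf{dCE}\le4W+2k|P|$. ∎

## 5 From Tours to Lower Bounds

This section defines the object behind both lower bounds. Its main result, Theorem 5.2, turns any such object into an adversary by nesting copies of it.

**Notation.** Fix $R=10(d+2)^3$. Let $Q(t)$ be the cube $[-t,t]^D$, where the dimension $D$ will be clear from context. We write $\dot A$ for the linear part of an affine map $A$. For a word $\nu=a_1\cdots a_j$ of length $|\nu|=j$, let $A_\nu=A_{a_1}\circ\dots\circ A_{a_j}$.

**Definition 5.1 (Tour).** Let $0<r<1\le\Lambda$. An *$(r,\Lambda,N)$-tour* in $\mathbb R^D$ consists of invertible affine maps $A_1,\dots,A_N$ and a random process with finitely many trajectories. The process *visits* some of the indices $1,\dots,N$, each at most once. It also maintains a field $F:\mathbb R^D\to\mathbb R^D$ whose initial value is deterministic. We require the following.

- **(T1)** Each $A_a$ maps each of $Q(d)$, $Q(R)$ and $Q(R+1)$ into itself. The sets $A_aQ(R+1)$ are pairwise disjoint, and $\|\dot A_a^{-1}v\|_\infty\le\Lambda r^{-2}\|v\|_\infty$ for all $v$.
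- **(T2)** The expected number of visits is at least $N/2$.
- **(T3)** For each $p$, the vector $F(p)$ is a martingale. At all times $F$ is Lipschitz and $\sup_p\|F(p)\|_1\le\Lambda$.
- **(T4)** When $a$ is visited, the following hold for all $q\in A_aQ(d)$ and $p\in Q(R)$. First, $\langle F(p),q-p\rangle\ge0$. If $p\notin A_aQ(R)$, this quantity is at least $r^2$. If in addition $p\in A_cQ(R+1)$ for some $c$, possibly $c=a$, it is also at least $r^2\|\dot A_c^{-1}(q-p)\|_\infty$.

**Theorem 5.2.** Fix an $(r,\Lambda,N)$-tour in $\mathbb R^d$. Suppose that a coordinate vector $e$ and a number $\rho\in(0,1)$ satisfy $\langle e,\dot A_\nu^{-1}e\rangle=\rho^{-|\nu|}$ for all words $\nu$. Put
$$h=\frac{r^2}{4\Lambda^2},\qquad\theta=\frac{\log(2/h)}{\log(N/\rho^2)} .$$

(a) For all large $T$, an oblivious adversary forces $\mathbb E[\mathsf{ECE}]=\Omega(T^{1-\theta})$ on every forecaster.

(b) Suppose also that, for some constant $C$, we have $\|\dot A_\nu^{-1}v\|_\infty\le C(\Lambda/r)^{|\nu|}\|v\|_\infty$ for all $\nu$ and $v$. Then the same adversary forces $\mathbb E[\mathsf{smCE}]=\Omega(T^{1-\theta})$.

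Constants in this section may depend on the tour.

### 5.1 The Adversary and Its Test

Identify $\Delta_k$ affinely with the simplex
$$\Big\{x\in\mathbb R^d:\ x_i\ge-(d+1)\text{ for all }i,\ \ \sum_ix_i\le d(d+1)\Big\}.$$
It contains $Q(d+1)$ and is contained in $Q(R)$. Its vertices $V_1,\dots,V_k$ are the outcomes.

Choose a depth $S$ large enough that $\eta:=(R+1)\rho^S\le1/4$, and let $t_S=\lfloor1/(8\eta^2)\rfloor$. The adversary calls the following procedure on the empty word.

> **Run$(\nu)$.**
>
> If $|\nu|<S$, run an independent copy of the tour. Whenever it visits an index $a$, pause it, call Run$(\nu a)$, and then resume.
>
> If $|\nu|=S$, let $q=A_\nu(0)$ and start with $X_\nu=0$. Play up to $t_S$ rounds, stopping as soon as $|X_\nu|>1/2$. In each round, draw a uniform sign $\omega$, output a random vertex with mean $q+\omega e$, and add $\eta\omega$ to $X_\nu$.

By (T1), $q\in Q(d)$, so $q\pm e$ lies in the simplex.

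Let $\tau$ be the total number of rounds played. Then $\tau\le T_S:=N^St_S$. By (T2), at least $(N/2)^S$ words of length $S$ are called in expectation. By Kolmogorov's inequality, each plays all its $t_S$ rounds with probability at least $1/2$. Thus
$$\mathbb E\tau\ge2^{-S-1}T_S. \tag{2}$$

For $|\nu|<S$, let $F_\nu$ be the current field of the copy belonging to $\nu$. It keeps its initial value until that copy starts, and its last value after the copy ends. For $|\nu|=S$, let $F_\nu$ be the constant field $X_\nu e$, where $X_\nu=0$ until $\nu$ is called. Note that $|X_\nu|\le1\le\Lambda$ always.

Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ on $Q(R)$ and equal to $0$ outside $Q(R+1)$. Define the field $f$ by
$$\langle f(p),v\rangle=\sum_{|\nu|\le S}h^{|\nu|}\,\chi(A_\nu^{-1}p)\,\big\langle F_\nu(A_\nu^{-1}p),\,\dot A_\nu^{-1}v\big\rangle. \tag{3}$$
Each step of the adversary changes one $F_\nu$ by a martingale increment, so $f$ is a martingale.

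By (T1), the words $\nu$ with $p\in A_\nu Q(R+1)$ form a chain under the prefix order. Only these words contribute to (3). Hence
$$\|f(p)\|_1\le\Lambda\sum_{j\ge0}(h\Lambda r^{-2})^j\le2\Lambda .$$

Under the hypothesis of (b), the term of a word of length $j$ has Lipschitz constant $O(h^j(\Lambda/r)^{2j})=O(4^{-j})$. At any two given points, at most two words of each length contribute. So in this case $f$ is Lipschitz with a constant independent of $S$.

### 5.2 The Gain in Each Round

**Lemma 5.3.** Condition on everything that precedes a round of the procedure. Let $y$ be the outcome of that round and $f'$ the field just after it. For every $p\in Q(R)$,
$$\mathbb E\langle f'(p),y-p\rangle\ge h^S .$$

*Proof.* Suppose the round is played at the word $a=a_1\cdots a_S$, and let $q=A_a(0)$. Averaging over $y$ and $\omega$, and using $\eta\rho^{-S}=R+1$, we get
$$\mathbb E\langle f'(p),y-p\rangle=\langle f(p),q-p\rangle+(R+1)h^S\chi(A_a^{-1}p). \tag{4}$$

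Expand the first term using (3). Let $\nu$ be the longest prefix of $a$ with $p\in A_\nu Q(R)$, and let $j=|\nu|$. The copy belonging to each proper prefix of $a$ is paused at its visit to the next letter of $a$. By (T4), all proper prefixes of length at most $j$ therefore contribute nonnegative terms.

Suppose $j=S$. The only other term is that of $a$, and it is at least $-Rh^S$. Since $\chi(A_a^{-1}p)=1$, the lemma follows from (4).

Suppose $j<S$. By (T4), the term of $\nu$ is at least $h^jr^2$. If the chain of contributing words continues through a child $\nu c$, put $Z=\|\dot A_{\nu c}^{-1}(q-p)\|_\infty$. By (T4), the term of $\nu$ is then also at least $h^jr^2Z$. The word of length $j+i$ in the chain contributes, in absolute value, at most
$$h^{j+i}\Lambda(\Lambda r^{-2})^{i-1}Z\le4^{-i}h^jr^2Z .$$
So the longer words cancel at most a third of the term of $\nu$. We conclude that $\langle f(p),q-p\rangle\ge\frac23h^jr^2\ge h^{j+1}\ge h^S$. ∎

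*Proof of Theorem 5.2.* Take the largest $S$ with $T_S\le T$. Run the procedure, and let $f_{\rm end}$ be the final field. Then draw $I\in\{1,\dots,k\}$ uniformly and output $V_I$ in all remaining rounds.

Condition on the forecaster's randomness, so that $p_t$ is a function of the earlier outcomes. Given everything up to the end of a round $t\le\tau$, the expectation of $f_{\rm end}$ is the field at that moment. Lemma 5.3 therefore gives
$$\mathbb E\sum_{t\le\tau}\langle f_{\rm end}(p_t),y_t-p_t\rangle\ge h^S\,\mathbb E\tau. \tag{5}$$

Now write forecasts and outcomes as probability vectors again, and put
$$w_i(p)=\langle f_{\rm end}(p),V_i\rangle-2\Lambda R\le0 .$$
The coordinates of $y_t-p_t$ sum to zero, so the summand in (5) equals $\langle w(p_t),y_t-p_t\rangle$.

Let $w^I$ be $w$ with its $I$-th coordinate set to zero. A round after $\tau$ contributes $-\sum_{i\ne I}w_i(p_t)p_{t,i}\ge0$ to the test $w^I$. Since $I$ is independent of the procedure,
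$$\mathbb E\sum_{t\le T}\langle w^I(p_t),y_t-p_t\rangle\ge\Big(1-\frac1k\Big)h^S\,\mathbb E\tau=\Omega\big((h/2)^ST_S\big),$$
where we used (2). Both $T$ and $T_S$ are $\Theta((N/\rho^2)^S)$, so this is $\Omega(T^{1-\theta})$.

The test $w^I$ is bounded, and in case (b) it is Lipschitz, with constants independent of $S$. Rescaling it proves both parts. ∎

## 6 Constructing a Tour

The main result of this section is the following. We write points of $\mathbb R^{n+2}$ as $(u,s,z)$, with $u\in\mathbb R^n$ and $s,z\in\mathbb R$.

**Theorem 6.1.** Let $0\le n\le d-2$ and $\gamma>0$. For arbitrarily small $r$ there is an $(r,\Lambda,N)$-tour in $\mathbb R^{n+2}$ with $\Lambda\le r^{-\gamma}$ and $N\ge r^{-(n+2)+\gamma}$. Its maps satisfy
$$\dot A_a(u,s,z)=\big(ru,\ \lambda r^2s,\ r\langle\beta_a,u\rangle+r^2z\big),\qquad\lambda\ge1,\quad\|\beta_a\|_\infty\le2d. \tag{6}$$

We describe the cells, then the order of the visits, and then the field.

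### 6.1 The Cells

Let $K$ be a large constant depending only on $d$. Fix an integer $b\ge2$, and set $x=1/(Kb)$ and $B=b^{n+2}$. We will work with words of length at most $L$ and let $L$ grow. In this section, $C$ denotes constants that may depend on $d$ and $b$ but not on $L$.

A *digit* is a pair $i=(\sigma,\alpha)$ with
$$\sigma\in\{0,1/b^2,\dots,1-1/b^2\},\qquad\alpha\in\{0,1/b,\dots,1-1/b\}^n .$$
Order the $B$ digits by increasing $\sigma$, breaking ties in a fixed way. Define
$$A_i(u,s,z)=\big(\alpha+xu,\ \ \sigma+2x^2s,\ \ \sigma+\|\alpha\|_2^2+2x\langle\alpha,u\rangle+x^2z\big).$$
The factor $2$ matters: it makes $s$ contract more slowly than $z$.

Let $H(u,s,z)=z-\|u\|_2^2$ be the height above the standard paraboloid. Then $H(A_ip)=\sigma+x^2H(p)$. The gradient of $H$ at $p$ is $\phi_p=(-2u_p,0,1)$, and
$$\langle\phi_p,q-p\rangle=\|u_q-u_p\|_2^2+H(q)-H(p). \tag{7}$$
It follows that for every word $\mu$ of digits,
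$$\langle\phi_{A_\mu p},\,A_\mu q-A_\mu p\rangle=x^{2|\mu|}\langle\phi_p,q-p\rangle. \tag{8}$$

**Lemma 6.2.** Let $Q^+=Q(R+2)$. If $K$ is large enough, the following hold.

1. For each digit $i$, we have $A_iQ^+\subseteq Q(d)$. The projections of these $B$ sets onto the $(u,s)$ coordinates are pairwise disjoint.
2. If $p,q\in A_\mu Q^+$, then $|\langle\phi_p,q-p\rangle|\le Cx^{2|\mu|}$.
3. If $i<i'$ are digits, $p\in A_{\mu i}Q^+$ and $q\in A_{\mu i'}Q^+$, then $\langle\phi_p,q-p\rangle\ge x^{2(|\mu|+1)}$.

*Proof.* The set $A_iQ^+$ lies within $O(1/K)$ of $A_i(0)\in Q(n+1)$, and $n+1\le d-1$. Distinct values of $\alpha$ differ by at least $Kx$ in some coordinate, and distinct values of $\sigma$ differ by at least $K^2x^2$. The corresponding half-widths of $A_iQ^+$ are only $(R+2)x$ and $2(R+2)x^2$. This proves item 1. Item 2 follows from (8).

For item 3, we may assume by (8) that $\mu$ is empty. Let $H_0=\max_{Q^+}|H|$. If $i'$ has a larger $\sigma$ than $i$, then (7) is at least $(K^2-2H_0)x^2$. Otherwise the two digits share $\sigma$ and differ in $\alpha$, and (7) is at least $((K-2R-4)^2-2H_0)x^2$. Both bounds exceed $x^2$ for large $K$. ∎

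For a word $\mu$ of length $j$, the action of $A_\mu$ on $u$, $s$ and $H$ shows that
$$\dot A_\mu(u,s,z)=\big(x^ju,\ (2x^2)^js,\ 2x^j\langle\alpha_\mu,u\rangle+x^{2j}z\big),$$
where $\alpha_\mu$ is the $u$-part of $A_\mu(0)\in Q(d)$. In particular,
$$\|\dot A_\mu^{-1}v\|_\infty\le(1+2d^2)\,x^{-2j}\|v\|_\infty. \tag{9}$$

A *leaf* is a word of length $L$. The maps of the tour are the maps $A_a$ of the leaves. Thus $N=B^L$, and (6) holds with $r=x^L$ and $\lambda=2^L$.

### 6.2 The Order of the Visits

Set $m=\lceil\sqrt L\rceil$ and $\delta=1/(2LB^m)$. Order the leaves lexicographically. For a leaf $a$ other than the first, let $\ell(a)$ be the last position at which $a$ does not have the smallest digit.

The process begins by visiting the first leaf. After each visit, the next leaf becomes the *candidate*. A candidate $a$ is treated as follows.

- With probability $1-\delta$, it is visited.
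- With probability $\delta$, it is *rejected*. We then skip all remaining leaves that share the first $\ell(a)-m$ digits of $a$, and the first leaf after them becomes the candidate. If $\ell(a)\le m$, we skip all remaining leaves.

The process ends when there is no candidate.

**Claim 6.3.** A candidate $a$ first differs from the last visited leaf at position $\ell(a)$. Every leaf is visited with probability at least $1/2$.

*Proof.* Let $a^\circ$ be the last visited leaf. Suppose $a$ is the first leaf after all extensions of some prefix of $a^\circ$. Then $a$ is obtained from $a^\circ$ by increasing one digit and making all later digits smallest, so the first difference is at $\ell(a)$.

The successor of $a^\circ$ has this form. If a candidate of this form is rejected, its first $\ell(a)-m$ digits are a prefix of $a^\circ$. So the next candidate has this form too.

A leaf $c$ is missed only if we reject some $a$ that shares its first $\max(\ell(a)-m,0)$ digits with $c$. For each value of $\ell(a)$ there are at most $B^m$ such leaves. The probability of missing $c$ is therefore at most $LB^m\delta=1/2$. ∎

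### 6.3 The Field

We first build a discontinuous field, which we smooth afterwards. Put
$$\Omega=Q(d+1),\qquad\Omega^+=[-(d+2),d+2]^{n+1}\times[-(R-1),R-1].$$
Write $c|j$ for the prefix of $c$ of length $j$.

**Lemma 6.4.** For large $L$ there is a Borel field $F^0$ such that each $F^0(p)$ is a martingale with $\|F^0(p)\|_1\le C/\delta$. When a leaf $c$ is visited, it satisfies the following for all $p$ and all $q\in A_c\Omega$.

- If $p\in A_c\Omega^+$, then $F^0(p)=0$.
- Otherwise $\langle F^0(p),q-p\rangle\ge x^{2j}$, where $j\ge0$ is least such that $p\notin A_{c|j}\Omega^+$.

*Proof.* We treat each $p$ separately. If $p\notin\Omega^+$, some signed coordinate vector has inner product at least $1$ with $q-p$ for all $q\in\Omega$. Let $F^0(p)$ equal that vector at all times. From now on, assume $p\in\Omega^+$.

**Step 1: dividing the leaves into blocks.** Let $\nu$ be the longest word of length at most $L$ with $p\in A_\nu\Omega^+$. By Lemma 6.2(1), the words with this property are exactly the prefixes of $\nu$.

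A *block* is a word of length at most $L$ that is not a prefix of $\nu$ but becomes one when its last digit is removed. There are at most $BL$ blocks. Every leaf other than $\nu$ extends exactly one block, and the blocks inherit the lexicographic order.

Call a block $\mu$ of length $j$ *lateral* if some $u$- or $s$-coordinate of $A_\mu^{-1}p$ exceeds $d+2$ in absolute value. That coordinate separates $p$ from $A_\mu\Omega$. It gives a vector $\psi_\mu$ with
$$\langle\psi_\mu,q-p\rangle\ge x^{2j}\qquad\text{for all }q\in A_\mu\Omega .$$
Explicitly, $\psi_\mu$ is either $\pm x^j$ times a $u$-coordinate vector or $\pm2^{-j}$ times the $s$-coordinate vector.

Call any other block $\mu$ *vertical*, and set $\psi_\mu=0$. In this case the $z$-coordinate of $A_\mu^{-1}p$ exceeds $R-1$ in absolute value. Our choice of $R$ ensures
$$d+1+2d(d+2)(2d+3)\le R-2 .$$
So (8) and the formula for $\phi_p$ show that $\langle\phi_p,q-p\rangle$ has a fixed sign on $A_\mu\Omega$, and has magnitude at least $x^{2|\mu|}$ there.

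By the disjointness of the projections in Lemma 6.2(1), a vertical block must be a child of $\nu$, and there is at most one. In particular, there is none when $\nu$ is a leaf.

**Step 2: a target vector for each block.** Choose numbers $\kappa_\mu$ with $1\le|\kappa_\mu|\le2$ that decrease by at least $1/(BL)$ from each block to the next. Choose their signs as follows.

- If there is a vertical block, all $\kappa_\mu$ have the sign of $\langle\phi_p,q-p\rangle$ on that block.
- If $\nu$ is a leaf, they are positive before $\nu$ and negative after it. In this case we also count $\nu$ as a block, with $\kappa_\nu=0$ and $\psi_\nu=0$.
- Otherwise they are all positive.

Define
$$G_\mu=C_1\psi_\mu+\kappa_\mu\phi_p .$$
For a large enough constant $C_1$,
$$\langle G_\mu,q-p\rangle\ge x^{2|\mu|}\qquad\text{for every block }\mu\ne\nu\text{ and all }q\in A_\mu\Omega. \tag{10}$$
For a vertical block this follows from the choice of sign. For a lateral block, apply Lemma 6.2(2) to its parent to bound the $\phi_p$ term by $Cx^{2|\mu|}$. We also have $\|G_\mu\|_1\le C$, and $G_\nu=0$ when $\nu$ is a leaf.

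**Step 3: the martingale.** Initially, $F^0(p)$ is the target vector of the block of the first leaf. Until it is *frozen*, it equals $G_{\mu^\circ}$, where $\mu^\circ$ is the block of the last visited leaf. A candidate in that same block changes nothing, whether it is visited or rejected. For a candidate in a different block $\mu$, set
$$F^0(p)\leftarrow\begin{cases}G_\mu,&\text{if it is visited},\\ G_{\mu^\circ}+(1/\delta-1)(G_{\mu^\circ}-G_\mu),&\text{if it is rejected}.\end{cases}$$
In the second case $F^0(p)$ is frozen and never changes again.

The new value has expectation $G_{\mu^\circ}$ and norm at most $C/\delta$. All choices above can be made constant on finitely many Borel sets of points $p$, so $F^0$ is Borel. As long as $F^0(p)$ is not frozen, the conclusion of the lemma follows from Step 2.

**Step 4: a frozen value works for all later visits.** Suppose $F^0(p)$ is frozen by the rejection of a candidate $a$, and let $\ell=\ell(a)$. Distinct blocks are not prefixes of one another, so Claim 6.3 gives $\ell\le\min(|\mu^\circ|,|\mu|)$. If $\ell\le m$, the process ends and there is nothing to prove.

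Otherwise $a|(\ell-m)$ is a proper prefix of $\mu$, and hence a prefix of $\nu$. Any leaf $c$ visited later comes after all extensions of this prefix. So $c$ first differs from $\nu$ at a position $j\le\ell-m$, where it has the larger digit. In particular $p\notin A_c\Omega^+$, and this $j$ is the one in the statement of the lemma.

Let $q\in A_c\Omega$. Lemma 6.2 gives
$$x^{2j}\le\langle\phi_p,q-p\rangle\le Cx^{2j}.$$
Both $p$ and $q$ lie in $A_{c|(j-1)}Q^+$. Hence $\|u_q-u_p\|_\infty\le Cx^j$ and $|s_q-s_p|\le C(2x^2)^j$. The blocks $\mu^\circ$ and $\mu$ have length at least $j+m$, and $x\le1/2$. The explicit form of the vectors $\psi$ now gives
$$|\langle\psi_{\mu^\circ},q-p\rangle|+|\langle\psi_\mu,q-p\rangle|\le C2^{-m}x^{2j}.$$

Since $\mu^\circ$ precedes $\mu$, we have $\kappa_{\mu^\circ}-\kappa_\mu\ge1/(BL)$. For large $L$, it follows that
$$\langle G_{\mu^\circ}-G_\mu,q-p\rangle\ge\Big(\frac1{BL}-C2^{-m}\Big)x^{2j}\ge\frac{x^{2j}}{2BL}.$$
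Also $\langle G_{\mu^\circ},q-p\rangle\ge-Cx^{2j}$ and $1/\delta-1\ge LB^m$. The frozen value therefore satisfies
$$\langle F^0(p),q-p\rangle\ge\big(B^{m-1}/2-C\big)x^{2j}\ge x^{2j}$$
for large $L$. ∎

*Proof of Theorem 6.1.* Let $E$ be uniform on $Q(r^2/(1+2d^2))$, and set
$$F(p)=C_2\,\mathbb E_E\,F^0(p+E)$$
for a large constant $C_2$. Averaging a bounded function over a cube makes it Lipschitz, and averaging preserves the martingale property. So (T3) holds with $\Lambda=C/\delta$. Lemma 6.2(1) and (9) give (T1), and Claim 6.3 gives (T2).

For (T4), suppose $a$ is visited and $q\in A_aQ(d)$. By (9), $\|\dot A_c^{-1}E\|_\infty\le1$ for every leaf $c$. Thus $q+E\in A_a\Omega$, and Lemma 6.4 applies to the pair $p+E,\ q+E$. It gives $\langle F^0(p+E),q-p\rangle\ge0$.

If $p\notin A_aQ(R)$, then $p+E\notin A_a\Omega^+$. The same quantity is then at least $x^{2L}=r^2$.

Suppose in addition that $p\in A_cQ(R+1)$. Let $i$ be the first position at which $a$ and $c$ differ, with $i=L$ if $a=c$. We claim that $p+E\notin A_{a|i}\Omega^+$. For $a=c$ we have just shown this. For $a\ne c$ it holds because $p+E\in A_{c|i}Q^+$, which is disjoint from $A_{a|i}Q^+$. Hence $\langle F^0(p+E),q-p\rangle\ge x^{2i}$.

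On the other hand, $p$ and $q$ both lie in $A_{c|(i-1)}Q^+$. Applying (9) to the last $L-i+1$ digits of $c$ gives
$$r^2\|\dot A_c^{-1}(q-p)\|_\infty\le Cx^{2i}.$$
This proves (T4) when $C_2$ is large.

Finally, $N=r^{-(n+2)\log b/\log(Kb)}$, and $K$ does not depend on $b$. Choose $b$ so that $N\ge r^{-(n+2)+\gamma}$. With $b$ fixed, $\log\Lambda=O(\sqrt L)$, while $\log(1/r)$ grows linearly in $L$. So $\Lambda\le r^{-\gamma}$ for all large $L$. ∎

## 7 The Two Lower Bounds

We now combine Theorems 5.2 and 6.1. The bound for ECE is immediate, and the bound for the distance needs one more step.

### 7.1 Expected Calibration Error

*Proof of Theorem 2.2.* Apply Theorem 6.1 with $n=d-2$, and let $e$ be the $z$-coordinate vector. By (6), $\dot A_a^{-1}e=r^{-2}e$, so Theorem 5.2(a) applies with $\rho=r^2$. Its exponent satisfies
$$\theta\le\frac{\log8+(2+2\gamma)\log(1/r)}{(d+4-\gamma)\log(1/r)} .$$
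For small $\gamma$ and $r$, the right side is arbitrarily close to $2/(d+4)=2/(k+3)$. ∎

### 7.2 Distance from Calibration

The maps in (6) contract $z$ by $r^2$ at every level, so they fail the hypothesis of Theorem 5.2(b). We fix this by letting two pairs of coordinates take turns playing the role of $(s,z)$.

Let $d\ge5$, and take the tour of Theorem 6.1 with $n=d-4$. Write points of $\mathbb R^d$ as $(u,\xi,\zeta)$, with $\xi,\zeta\in\mathbb R^2$. Keep the same visits, and define
$$\widehat A_a(u,\xi,\zeta)=\big(A_a(u,\zeta),\ \xi\big),\qquad\widehat F(u,\xi,\zeta)=2R\cdot\big(F(u,\xi),\ 0\big).$$

**Lemma 7.1.** These maps and this field form an $(r,2R\Lambda,N)$-tour in $\mathbb R^d$ that satisfies the hypothesis of Theorem 5.2(b).

*Proof.* We have $\widehat A_aQ(t)=A_aQ(t)\times[-t,t]^2$, and (T1)–(T3) follow from the same properties of the original tour.

If $p\in Q(R)$ lies outside $\widehat A_aQ(R)$, then its first $n+2$ coordinates lie outside $A_aQ(R)$. The last two coordinates of $q-p$ have absolute value at most $2R$, and the inverse maps do not rescale them. So (T4) is inherited as well, thanks to the factor $2R$ in $\widehat F$.

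By (6), the inverse of the linear part of $\widehat A_a$ is
$$(u,\xi,\zeta)\longmapsto\left(\frac ur,\ \ \zeta,\ \ \frac1{r^2}\Big(\frac{\xi_1}\lambda,\ \xi_2-\langle\beta_a,u\rangle\Big)\right).$$
Consider the norm $\max(\|u\|_\infty,\|\xi\|_\infty,r\|\zeta\|_\infty)$. The displayed map increases it by a factor of at most $(1+2d^2)/r\le2R\Lambda/r$. This norm lies between $r\|\cdot\|_\infty$ and $\|\cdot\|_\infty$. Therefore a composition of $j$ such maps has $\ell_\infty$ operator norm at most $r^{-1}(2R\Lambda/r)^j$, as required. ∎

*Proof of Theorem 2.1 (lower bound).* Suppose $k\ge6$, and use the tour of Lemma 7.1. Let $e$ be the first $u$-coordinate vector. Each inverse map divides this coordinate by $r$, so Theorem 5.2(b) applies with $\rho=r$. Since $N\ge r^{-(d-2)+\gamma}$,
$$\theta\le\frac{\log(32R^2)+(2+2\gamma)\log(1/r)}{(d-\gamma)\log(1/r)} .$$
For small $\gamma$ and $r$, the right side is arbitrarily close to $2/d=2/(k-1)$.

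For $k\le5$, the claimed exponent is at most $1/2$. Ji and Gu [JG26] prove that every binary forecaster has expected smooth calibration error $\Omega(\sqrt T)$ on some fixed outcome sequence. This transfers to $k$ outcomes by using only $e_1$ and $e_2$, together with tests of the form $w(p)=(g(p_1),0,\dots,0)$.

In both cases, (1) carries the bound over to $\mathsf{dCE}$. ∎

## References

- [ACRS25] E. R. Arunachaleswaran, N. Collina, A. Roth, M. Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. SODA 2025.
- [BGHN23] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC 2023.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- [DDF+25] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC 2025.
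- [DF26] E. Dai, M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623.
- [FGMS25] M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.
- [FH21] D. Foster, S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.
- [FKO+25] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, Y. Teng. Full swap regret and discretized calibration. arXiv:2502.09332.
- [FM26] M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
- [FV98] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- [GHR24] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [HMRZ26] Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954.
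- [JG26] K. Ji, Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097.
- [KF08] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 2008.
- [MS10] S. Mannor, G. Stoltz. A geometric proof of calibration. *Mathematics of Operations Research*, 2010.
- [Pen25] B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.
- [QV21] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC 2021.
- [QZ24] M. Qiao, L. Zheng. On the distance from calibration in sequential prediction. COLT 2024.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
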